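# A Root-$n$ Test for Parametric Single-Index Errors-in-Variables Models with Little Validation Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the fit of a parametric single-index regression whose covariates are measured with error, using $n$ primary and $N$ validation observations. The test of Koul, Xie and Zhu detects departures of order $n^{-1/2}h^{-1/4}$, with $h\to0$, when $N$ is proportional to $n$, and its scale is governed by $N$ when $N/n\to0$. We construct a test without smoothing that keeps its level for every ratio $N/n$. For a general link it detects every direction not tangent to the model at the rate $(n\wedge N)^{-1/2}$. Our main result is that the dependence on $N$ can be removed. For monotone quotients of exponential polynomials, which include the linear, exponential and logistic links, the rate is $n^{-1/2}$ however slowly $N$ grows. This holds in every direction whose conditional mean given the index lies outside a finite-dimensional space. Lower bounds show that some restriction on the link and on the direction is necessary. In the normal linear model we find the optimal rate for every polynomial direction and every $N\to\infty$. It is either $n^{-1/2}$ or $\{n\wedge(N+\sqrt n)\}^{-1/2}$, and the test attains it.

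## 1 Introduction

Let a response $Y$, an unobservable covariate $X\in\mathbb R^p$ and its surrogate $W$ satisfy
$$Y=\mu(X)+\varepsilon,\qquad W=X+U,\tag{1.1}$$
where $X,U,\varepsilon$ are mutually independent with unknown laws, and $U$ and $\varepsilon$ are centered. Given a link $g$ and a compact set $\Theta\subset\mathbb R^p$, we test
$$H_0:\ \mu(X)=g(\beta^\top X)\ \text{ a.s. for some }\beta\in\Theta$$
against its negation. The data are a primary sample $(y_i,w_i)$, $i\le n$, and an independent validation sample $(\tilde x_j,\tilde w_j)$, $j\le N$, from the law of $(X,W)$.

When the law of $U$ is known or replicates are available, tests have been given by Hall and Ma (2007), Otsu and Taylor (2021) and Song and Yuan (2025). The last of these has root-$n$ local power for a scalar covariate. With validation data, Song (2009) and Dai, Sun and Wang (2010) proposed score-type tests, which are directional, and Xu and Zhu (2015) treated partial linear models.

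Koul, Xie and Zhu (2016), hereafter KXZ, obtained a smoothing test whose rate does not depend on $p$. Their Theorems 3.2 and 3.5 give its null limit and its power against departures of order $n^{-1/2}h^{-1/4}$ when $N/n\to\lambda\in(0,\infty)$, where $h\to0$ is a bandwidth. When $N/n\to0$, their Theorem 3.3 normalizes the quadratic statistic by $Nv_N^{1/2}$, with a second bandwidth $v_N\to0$. This corresponds to departures of order $N^{-1/2}v_N^{-1/4}$.

The case $N/n\to0$ matters because validation data are expensive. Orthogonal moments, as in Escanciano (2026), reduce the effect of estimated nuisance parameters. However, their usual sufficient condition is an estimation error $o_p(n^{-1/4})$, which a validation sample provides only if $N/\sqrt n\to\infty$.

It has long been known that the independence in (1.1) carries information by itself. For linear models see Geary (1942), Reiersøl (1950), Ben-Moshe (2021) and the overidentification tests of Erickson and Whited (2002). Schennach and Hu (2013) proved nonparametric identification for a scalar covariate, outside a parametric family. These results do not give local power in the present problem. The primary data need not even identify $\beta$, and they do not in the normal linear designs simulated by KXZ.

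The goal of this paper is a test whose power is governed by $n$ rather than $N$. Put $Z=\beta^\top X$ and consider departures in a direction $G(X)$. We prove the following.

1. For a general $C^1$ link, every direction not tangent to the model is detected at the rate $(n\wedge N)^{-1/2}$ (Theorem 3.2). This removes the bandwidth factor of KXZ, and also their assumption that $E(Y|W)$ is a function of $\beta^\top W$. The methods here are standard.
2. If $g$ is a monotone quotient of exponential polynomials, the rate is $n^{-1/2}$ for any $N\to\infty$, unless $E[G(X)|Z]$ lies in a finite-dimensional space (Theorem 3.3). This is the main result. It needs no identification or rank condition on the primary data. Theorem 3.4 gives the space explicitly in leading cases.
3. In the normal linear model the test attains the optimal rate in every polynomial direction (Theorem 4.1). For a nowhere analytic link, normal errors and $N/n\to0$, no valid test attains the rate $n^{-1/2}$ in any direction (Theorem 4.2).

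Several ingredients are borrowed. Exponential weights go back to Bierens (1982), and our first bootstrap is a projected multiplier bootstrap of the kind used by Song and Yuan (2025). Correcting polynomials and exponentials for additive error is the corrected-score idea (Nakamura 1990). Clearing the denominator of the logistic link appears in Huang and Wang (2001) and Butucea and Taupin (2008). Optimizing over a confidence set for a nuisance parameter is due to Berger and Boos (1994). Tangent cones and finitely generated ideals are familiar tools for singular models (Drton 2009; Watanabe 2009). To our knowledge, the determinant identity of Proposition 2.1 and the results in items 2 and 3 are new.

Section 2 constructs the test, and Section 3 gives its behavior under the null and the alternatives. Section 4 studies optimality. No simulations are reported. All theorems are proved in the Appendix.

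Throughout, $n\to\infty$, $N=N_n\to\infty$ and $m=nN/(n+N)\asymp n\wedge N$. The characteristic functions of the errors are $\phi_U$ and $\phi_\varepsilon$. The standard normal measure, in any dimension, is $\omega$. The space $L^2(\omega)$ of complex functions is regarded as a real Hilbert space. The letter $C$ denotes a generic constant.

## 2 Methodology development

### 2.1 Test construction

The construction has three components.

1). *Comparison of the two samples.* Define $\hat S(b)\in L^2(\omega)$ by
$$\hat S(b)(t)=\frac1n\sum_{i=1}^n y_ie^{\mathrm it^\top w_i}-\frac1N\sum_{j=1}^N g(b^\top\tilde x_j)e^{\mathrm it^\top\tilde w_j}.\tag{2.1}$$
Let $\hat\beta$ be a measurable minimizer of $\|\hat S(b)\|$ over $\Theta$, and put
$$T_1=\sqrt m\,\|\hat S(\hat\beta)\|.$$

2). *An identity for the primary data.* An exponential polynomial is a finite real linear combination of functions $z^ke^{\nu z}$, with $k\ge0$ an integer and $\nu$ real. Suppose that
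$$Q_0\,g=Q_1\tag{2.2}$$
for exponential polynomials $Q_0\not\equiv0$ and $Q_1$. Let $\mathcal E$ be the span of $Q_0$, $Q_1$ and all their derivatives. Fix a representation (2.2) for which $d=\dim\mathcal E$ is smallest. For the linear, exponential and logistic links we take $(Q_0,Q_1)=(1,z)$, $(1,e^z)$ and $(1+e^z,e^z)$, so that $d=2$.

Let $D$ be differentiation on $\mathcal E$. Since $\mathcal E$ is invariant under $D$, it is the solution space of a differential equation of order $d$ with constant coefficients. Hence $I,D,\dots,D^{d-1}$ is a basis of the commutative algebra $\mathcal A$ of complex polynomials in $D$. This algebra contains the translations $e^{vD}:Q\mapsto Q(\cdot+v)$. Let $\mathcal A_1$ be the affine space of real $A\in\mathcal A$ that fix every polynomial of degree at most one in $\mathcal E$.

For a law $P$ of $(Y,W)$, a parameter $\kappa=(b,A)\in\Theta\times\mathcal A_1$ and $B\in\mathcal A$, set
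$$\begin{aligned}
u_B(s,t)&=E\big[\{Y(BQ_0)(b^\top W)-(BQ_1)(b^\top W)\}e^{\mathrm isY+\mathrm it^\top W}\big],\\
v_B(s,t)&=E\big[(BQ_0)(b^\top W)e^{\mathrm isY+\mathrm it^\top W}\big],\\
\Psi_B(s,t)&=u_B(s,t)v_A(s,0)-v_B(s,t)u_A(s,0).
\end{aligned}$$
Define
$$M(\kappa;P)=\Big(u_A(0,0),\ \det\big[\Psi_{D^{k-1}}(s_j,t)\big]_{j,k=1}^d\Big)\in\mathbb H:=\mathbb R\oplus L^2(\omega),\tag{2.3}$$
where the determinant is a function of $(s_1,\dots,s_d,t)$.

Forming $\Psi_B$ removes the effect of $\varepsilon$, and taking the determinant removes that of $U$. To state this, let
$$L_{t,b}=E\big[e^{\mathrm it^\top U}e^{(b^\top U)D}\big]\in\mathcal A,$$
and let $\Delta_b(t)$ be the determinant of the map $B\mapsto BL_{t,b}$ on $\mathcal A$.

**Proposition 2.1.** *Suppose (1.1) and (2.2) hold and the expectations involved are finite. Let $P^\circ$ be the law of $(\mu(X),X)$. Then $M((b,A);P)$ is obtained from $M((b,AL_{0,b});P^\circ)$ by multiplying its second coordinate by $\Delta_b(t)\prod_{j=1}^d\phi_\varepsilon(s_j)^2$. Under $H_0$,*
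$$M(\kappa_0;P)=0,\qquad\text{where }\kappa_0=(\beta,L_{0,\beta}^{-1})\in\Theta\times\mathcal A_1.$$

Thus the primary data satisfy a continuum of restrictions in which only the finite-dimensional $\kappa_0$ is unknown.

3). *Localization.* Let $\tilde u_j=\tilde w_j-\tilde x_j$, with average $\bar u$, and put
$$\hat\kappa=\Big(\hat\beta,\ \Big\{\frac1N\sum_{j=1}^N e^{\hat\beta^\top(\tilde u_j-\bar u)D}\Big\}^{-1}\Big).$$
The operator in braces has positive eigenvalues, so it is invertible. Let $\mathbb P_n$ be the empirical law of the primary sample and $\hat M(\kappa)=M(\kappa;\mathbb P_n)$. Substituting $\hat\kappa$ would introduce an error of order $m^{-1/2}$. We use $\hat\kappa$ only to locate the parameter:
$$T_2=\sqrt n\,\min\big\{\|\hat M(\kappa)\|:\ \kappa\in\Theta\times\mathcal A_1,\ \|\kappa-\hat\kappa\|\le m^{-1/4}\big\}.$$

### 2.2 Critical values

Let $e_i,\tilde e_j$ be independent standard normal multipliers. Let $a_i$ and $\tilde a_j$ be the summands of the two sums in (2.1) at $b=\hat\beta$, each centered at its sample mean. Let $\hat\Pi$ be the projection onto the orthogonal complement of the $p$ partial derivatives of $\hat S$ at $\hat\beta$. Put
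$$\hat\psi_i=\frac{d}{d\tau}M\big(\hat\kappa;(1-\tau)\mathbb P_n+\tau\delta_{(y_i,w_i)}\big)\Big|_{\tau=0}.$$
Let $\hat q_1$ and $\hat q_2$ be the conditional quantiles, of orders $1-\alpha_1$ and $1-\alpha_2$ respectively, of
$$\sqrt m\,\Big\|\hat\Pi\Big(\frac1n\sum_i e_ia_i-\frac1N\sum_j\tilde e_j\tilde a_j\Big)\Big\|\qquad\text{and}\qquad\Big\|\frac1{\sqrt n}\sum_i e_i\hat\psi_i\Big\|.$$
Fix any $\eta>0$, whose only role is to guard against a degenerate limit. **The test** rejects $H_0$ when
$$T_1>\hat q_1\qquad\text{or}\qquad T_2>\hat q_2\vee\eta.\tag{2.4}$$
If $g$ is not of the form (2.2), only $T_1$ is used.

## 3 Asymptotic distributions

### 3.1 Limiting null distribution

Define the envelopes
$$K_1=|Y|+\sup_{b\in\Theta}\{|g(b^\top X)|+|g'(b^\top X)|\,\|X\|\},\qquad K_2=(1+|Y|)\,k(X)\,k(U),$$
where $k(x)=(1+\|x\|)(1+\sup_{b\in\Theta}\|e^{(b^\top x)D}\|)$.

**Assumptions:**

(g). $g$ is continuously differentiable and $EK_1^2<\infty$.

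(β). $\beta$ is interior to $\Theta$ and is the only $b\in\Theta$ with $g(b^\top X)=g(Z)$ a.s. The matrix $E[g'(Z)^2XX^\top]$ is nonsingular, and $Z$ has no atoms.

(U). $\phi_U$ vanishes on no nonempty open set.

(Q). (2.2) holds, and $g$ is one-to-one on the support of $Z$.

(e). $E\varepsilon^4<\infty$, and $Ee^{c\|X\|}+Ee^{c\|U\|}<\infty$ for every $c$.

(F). Neither $\phi_\varepsilon$ nor $F(s)=E[Q_0(Z)e^{\mathrm isg(Z)}]$ vanishes on an interval.

**Remark 3.1.** The statistic $T_1$ needs only the first three assumptions. Condition (U) plays the role of the completeness condition of KXZ. Under (2.2) we have $|g(z)|\le Ce^{C|z|}$, so (e) gives $EK_2^4<\infty$ under $H_0$. Given the other assumptions, the condition on $F$ is automatic for the linear link, where $F$ is entire. It is also automatic when $g$ is bounded on one side, where $F$ is the boundary value of a nonzero function holomorphic in a half-plane.

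We prove that the level holds along moving null models, since these appear in the lower bounds. A *regular null sequence* is a sequence of models satisfying (1.1) and $H_0$ such that:

- $\beta_n\to\beta$, and the laws of $(X,U,\varepsilon)$ converge weakly;
- $K_1^2$ is uniformly integrable;
- $EK_2^4$ is bounded, if $T_2$ is used.

The assumptions are imposed on the limiting model. A fixed null model is a special case.

In the limiting model define
$$(\mathcal IG)(t)=E[G(X)e^{\mathrm it^\top W}],\qquad J\delta=\mathcal I\{g'(Z)\delta^\top X\},\quad\delta\in\mathbb R^p.$$
Let $\Pi$ be the projection onto the orthogonal complement of the range of $J$. For $\lambda\in[0,\infty]$, let $\mathbb G_\lambda$ be centered Gaussian in $L^2(\omega)$ with covariance
$$\frac{\lambda}{1+\lambda}\mathrm{Cov}\big(Ye^{\mathrm it^\top W}\big)+\frac1{1+\lambda}\mathrm{Cov}\big(g(Z)e^{\mathrm it^\top W}\big).$$

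**Theorem 3.1.** *Suppose (g), (β) and (U) hold, and consider any regular null sequence.*

*(i) If $N/n\to\lambda\in[0,\infty]$, then $T_1\to_D\|\Pi\mathbb G_\lambda\|$. Whether or not $N/n$ converges, $P(T_1>\hat q_1)\to\alpha_1$.*

*(ii) If (Q) and (e) also hold, then $\limsup P(T_2>\hat q_2\vee\eta)\le\alpha_2$.*

The asymptotic size of (2.4) therefore lies between $\alpha_1$ and $\alpha_1+\alpha_2$. The rates below hold however small the fixed number $\alpha_2>0$ is.

### 3.2 Asymptotic power

Fix a null model. Keeping the laws of $X,U,\varepsilon$ unchanged, consider
$$H_{1n}:\ \mu(x)=g(\beta^\top x)+C_nG(x),\qquad 0<C_n\to0,\quad EG^2(X)<\infty.$$
The test *detects $G$ at the rate $r_n$* if its power under $H_{1n}$ tends to one whenever $C_n/r_n\to\infty$. Call $G$ *tangent* if $G(X)=g'(Z)\delta^\top X$ a.s. for some $\delta$. To first order, a tangent direction only changes $\beta$.

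**Theorem 3.2.** *(i) Under any fixed alternative satisfying (g) and (U), $P(T_1>\hat q_1)\to1$.*

*(ii) Suppose the null model satisfies (g), (β) and (U). If $N/n\to\lambda$ and $\sqrt m\,C_n\to c<\infty$, then $T_1\to_D\|\Pi(\mathbb G_\lambda+c\,\mathcal IG)\|$ under $H_{1n}$. Every $G$ that is not tangent is detected at the rate $(n\wedge N)^{-1/2}$.*

We now state the main result.

**Theorem 3.3.** *Suppose the null model satisfies (g), (β), (U), (Q), (e) and (F). There is a finite-dimensional space $\mathcal B$ of functions of $Z$, not depending on $n$ or $N$, with the following property. Every $G$ with $EG^4(X)<\infty$ and*
$$E[G(X)\,|\,Z]\notin\mathcal B$$
*is detected at the rate $n^{-1/2}$, however slowly $N\to\infty$.*

In general the proof gives no explicit bound on $\dim\mathcal B$. In the following cases $\mathcal B$ has at most one dimension beyond the conditional means of the tangent directions.

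**Theorem 3.4.** *Under the assumptions of Theorem 3.3, one may take $\mathcal B$ as follows.*

*(i) For $g(z)=z$,*
$$\mathcal B=\mathrm{span}\{E[X_1|Z],\dots,E[X_p|Z],\ (f_Z'/f_Z)(Z)\}.$$
*The last function is omitted if $Z$ has no absolutely continuous density $f_Z$.*

*(ii) Let $g$ be exponential or logistic. Suppose that $X$ is normal, or that $1,E[X_1|Z],\dots,E[X_p|Z]$ are linearly independent, as they always are when $p=1$. Then*
$$\mathcal B=\mathrm{span}\{g'(Z)E[X_1|Z],\dots,g'(Z)E[X_p|Z],\ g'(Z)\}.$$

**Remark 3.2.** Under local alternatives, the structural dimension estimated by KXZ equals one with probability tending to one (their Theorem 3.4). Their drift therefore depends on $G$ only through a $p$-vector and $E[G(X)|\beta^\top W]$, and the latter is determined by $E[G(X)|Z]$. So, up to finitely many dimensions, Theorem 3.3 covers all the directions their test sees. At their rate $C_n=n^{-1/2}h^{-1/4}$, with $N\asymp n$, their limiting power is less than one. That of (2.4) is one in every direction that is not tangent.

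## 4 Optimality studies

This section uses the normal design
$$X\sim N(0,I_p),\quad U\sim N(0,\sigma^2I_p),\quad\varepsilon\sim N(0,1),\qquad\sigma>0,\tag{4.1}$$
with $\beta\ne0$ interior to $\Theta$. Call a sequence of alternatives *indistinguishable* if the total variation distance between the law of all the data and their law under some regular null sequence tends to zero. Any test that keeps its level along regular null sequences then has limiting power at most that level.

For the linear link, call a polynomial $G$ *hidden* if $EG(X)=0$ and $\beta^\top\nabla G$ is constant.

**Theorem 4.1.** *Assume (4.1) and $g(z)=z$. Let $G$ be a polynomial that is not tangent, and put*
$$r_n=\begin{cases}n^{-1/2},&G\text{ not hidden},\\ \{n\wedge(N+\sqrt n)\}^{-1/2},&G\text{ hidden}.\end{cases}$$
*The test (2.4) detects $G$ at the rate $r_n$. If $C_n/r_n\to0$, then $H_{1n}$ is indistinguishable.*

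A hidden direction thus has three regimes. The optimal rate is $n^{-1/4}$ for $N\le\sqrt n$, it is $N^{-1/2}$ for $\sqrt n\le N\le n$, and it is $n^{-1/2}$ for $N\ge n$.

The simulation models of KXZ with identity covariance illustrate both cases. The three departures of their Study 1 are nonlinear functions of $Z$, so Theorem 3.4(i) gives the rate $n^{-1/2}$. In their Study 2, where $\beta_2\perp\beta$, the direction $(\beta_2^\top x)^2$ is not hidden, while $(2\beta_2^\top x)^3$ is hidden.

The next theorem shows that smoothness of the link, even of infinite order, cannot replace (Q).

**Theorem 4.2.** *Assume (4.1), (g), (β) and $N/n\to0$. Suppose $g$ is real analytic on no interval. Then for every $G$ with $EG^2(X)<\infty$ there is a sequence $C_n\to0$ with $\sqrt n\,C_n\to\infty$ for which $H_{1n}$ is indistinguishable.*

**Remark 4.1.** As in KXZ, the design is fixed under $H_{1n}$. If it may move and $p\ge2$, no test improves on $N^{-1/2}$ in all directions, whatever the link. To see this, take (4.1) with $\sigma=1$ and $\beta$ the first unit vector $\mathbf e_1$. Compare:

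- the alternative $\mu(x)=g(x_1+C_n\sin x_2)$, with covariate $X-C_n\sin(X_2)\mathbf e_1$ and error $U$;
- the null model with covariate $(X_1,U_2,X_3,\dots)$ and error $(U_1-C_n\sin X_2,X_2,U_3,\dots)$.

Both produce the same $(Y,W)$. Their validation laws are conditional normal shifts of (4.1), so their squared Hellinger distance is $O(C_n^2)$. They are therefore indistinguishable when $NC_n^2\to0$, however large $n$ is.

## 5 Appendix. Proofs

### 5.1 Proof of Proposition 2.1

Mark quantities computed under $P^\circ$ by a superscript $\circ$. For $Q\in\mathcal E$ we have $E[Q(z+b^\top U)e^{\mathrm it^\top U}]=(L_{t,b}Q)(z)$. With $B'=BL_{t,b}$, independence gives
$$v_B(s,t)=\phi_\varepsilon(s)v^\circ_{B'}(s,t),\qquad u_B(s,t)=\phi_\varepsilon(s)u^\circ_{B'}(s,t)+E[\varepsilon e^{\mathrm is\varepsilon}]\,v^\circ_{B'}(s,t).$$
In particular $u_A(0,0)=u^\circ_{AL_{0,b}}(0,0)$. The terms containing $E[\varepsilon e^{\mathrm is\varepsilon}]$ cancel in $\Psi_B$. Hence $\Psi_B=\phi_\varepsilon^2\Psi^\circ_{B'}$, where $\Psi^\circ$ uses $AL_{0,b}$ in place of $A$. Since $\Psi^\circ_B$ is linear in $B$, the factorization of the determinant follows. This part does not use $EU=0$.

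The eigenvalues of $L_{0,\beta}$ have the form $Ee^{\nu\beta^\top U}>0$. Also $L_{0,\beta}\in\mathcal A_1$, because $EU=0$. So its inverse exists and lies in $\mathcal A_1$. Under $H_0$ and at $\kappa_0$, we have $AL_{0,\beta}=I$, and $u_I^\circ\equiv0$ by (2.2). The first coordinate and the first column in (2.3) therefore vanish under $P^\circ$. ∎

### 5.2 Proofs of Theorems 3.1 and 3.2

We use the following facts (Ledoux and Talagrand 1991, Chapter 10). Let $\xi_i$ be i.i.d., centered and square integrable in a separable Hilbert space. Then $n^{-1/2}\sum\xi_i$ converges to a centered Gaussian law. Conditionally on the $\xi_i$, the sum $n^{-1/2}\sum e_i\xi_i$ converges almost surely to the same law. Also, the squared norm of a nonzero centered Gaussian element is a weighted sum of independent $\chi^2_1$ variables. Its distribution function is therefore continuous and strictly increasing on $[0,\infty)$.

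Write $O_n=(Y,X,U)$ for the $n$th model and $O$ for the limiting null model. Along a regular null sequence, Skorokhod's theorem lets us assume $O_n\to O$ a.s. Under $H_{1n}$ this holds by construction, and we put $\beta_n=\beta$.

Let $f(o,\theta)$ be continuous and Hilbert-valued, with $\theta$ in a compact set and $\sup_\theta\|f(O_n,\theta)\|^2$ uniformly integrable. Then, for any $\epsilon_n\to0$,
$$E\sup_{\|\theta-\theta'\|\le\epsilon_n}\|f(O_n,\theta)-f(O,\theta')\|^2\to0.\tag{5.1}$$
Taking independent copies of $(O_n,O)$, we see from (5.1) that the uniform law of large numbers and both limit theorems carry over from $O$ to $O_n$. In the multiplier sum, $\theta$ may be replaced by a consistent estimator.

*The statistic $T_1$.* We have $(\mathcal IG)(t)=\phi_U(t)E[G(X)e^{\mathrm it^\top X}]$. By (U), continuity and Fourier uniqueness, $\mathcal I$ is injective. Uniformly in $b$,
$$\hat S(b)\to_p\mathcal I\{\mu(X)-g(b^\top X)\},$$
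where $\mu$ is the limiting regression function.

Under a fixed alternative this limit is continuous and nonzero on $\Theta$, so $T_1\to_p\infty$. Markov's inequality gives
$$\alpha_1\hat q_1^2\le n^{-1}\sum\|a_i\|^2+N^{-1}\sum\|\tilde a_j\|^2=O_p(1).$$
This proves Theorem 3.2(i).

In the remaining cases $\beta$ is the only zero of the limit, so $\hat\beta\to_p\beta$. The uniform law applied to the derivative of $\hat S$ gives, for any random $b\to_p\beta$,
$$\hat S(b)=\hat S(\beta_n)-J(b-\beta_n)+o_p(\|b-\beta_n\|).$$
The map $J$ is injective by (β). Since $\|\hat S(\hat\beta)\|\le\|\hat S(\beta_n)\|$, we get
$$\hat\beta-\beta_n=O_p(\|\hat S(\beta_n)\|).\tag{5.2}$$
Apply the expansion at $\hat\beta$ for a lower bound, and at the minimizer of its linear part for an upper bound. This yields
$$\|\hat S(\hat\beta)\|=\|\Pi\hat S(\beta_n)\|+o_p(\|\hat S(\beta_n)\|).\tag{5.3}$$

Passing to subsequences, assume $N/n\to\lambda$. Then $\sqrt m\{\hat S(\beta_n)-E\hat S(\beta_n)\}\to_D\mathbb G_\lambda$. The mean $E\hat S(\beta_n)$ is $0$ under the null and $C_n\mathcal IG$ under $H_{1n}$. Both weak limits now follow from (5.3). By injectivity of $\mathcal I$, we have $\Pi\mathcal IG=0$ only for tangent $G$. For any other $G$, (5.3) gives $T_1\to_p\infty$ when $\sqrt m\,C_n\to\infty$. This proves Theorem 3.2(ii).

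Since $\hat\Pi\to_p\Pi$ in operator norm, the first bootstrap law converges in probability to that of $\|\Pi\mathbb G_\lambda\|$. It remains to check that $\Pi\mathbb G_\lambda\ne0$. The set $\{g=0,\,g'\ne0\}$ is countable. So (β) implies that $g(Z)$, and hence $Y$, is nonzero with positive probability. The vector $W$ has no atoms, and the functions $e^{\mathrm it^\top w}$ for distinct $w$ are linearly independent. Both covariances defining $\mathbb G_\lambda$ therefore have infinite rank. This proves Theorem 3.1(i).

*The statistic $T_2$.* Let $\kappa_n$ be the value of $\kappa_0$ in the $n$th null model. We have $\bar u=O_p(N^{-1/2})$. Together with (5.2), Chebyshev's inequality and the mean value theorem, this gives $\hat\kappa-\kappa_n=O_p(m^{-1/2})$. Hence $T_2\le\sqrt n\|\hat M(\kappa_n)\|$ with probability tending to one.

Each coordinate of $M$ is a fixed polynomial in finitely many expectations $Ef_l(O_n,\kappa)$. Here $f_l$ is a function of $(s_1,\dots,s_d,t)$, and $|f_l|\le CK_2$ for bounded $\kappa$. The sample means of the $f_l$ are $O_p(1)$ in supremum norm. By Fubini's theorem and the bound on $EK_2^4$, their errors at $\kappa_n$ are $O_p(n^{-1/2})$ in $L^4(\omega)$. Expanding the polynomial and using Proposition 2.1,
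$$\sqrt n\,\hat M(\kappa_n)=n^{-1/2}\sum_i\psi_n(y_i,w_i)+O_p(n^{-1/2}),\qquad\psi_n=\sum_lc_{ln}(f_l-Ef_l),$$
where the $c_{ln}$ are the partial derivatives of the polynomial.

The $c_{ln}$ are uniformly bounded and converge in $L^2(\omega)$. The same holds in probability for their sample versions at $\hat\kappa$. Let $\psi$ be the version of $\psi_n$ in the limiting model. By (5.1),
$$E\|\psi_n(O_n)-\psi(O)\|^2\to0,\qquad n^{-1}\sum_i\|\hat\psi_i-\psi(O^{(i)})\|^2\to_p0,$$
where $O^{(i)}$ is the copy of $O$ coupled with the $i$th observation. Thus $\sqrt n\hat M(\kappa_n)$ and the second bootstrap sum have the same Gaussian limit. If this limit is nonzero, $\hat q_2$ converges to the $(1-\alpha_2)$-quantile of its norm. If it is zero, $P(T_2>\eta)\to0$. Theorem 3.1(ii) follows. ∎

### 5.3 Proof of Theorem 3.3

Let $EG^4(X)<\infty$. Write $M_c(\kappa)$ for (2.3) when $\mu(X)=g(Z)+cG(X)$. Put
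$$\mathcal F[h](s,t)=E\big[h\,e^{\mathrm isg(Z)+\mathrm it^\top X}\big],\qquad V_k=gQ_0^{(k)}-Q_1^{(k)},\quad1\le k<d.$$
Inside expectations, functions of one variable are evaluated at $Z$.

**Step 5.1.** *The power under $H_{1n}$ tends to one if $\sqrt n\inf\|M_{C_n}(\kappa)\|\to\infty$, where the infimum is over a fixed neighborhood of $\kappa_0$.*

*Proof.* Section 5.2 gives $\hat\beta\to_p\beta$, and hence $\hat\kappa\to_p\kappa_0$. So the set over which $T_2$ is minimized lies in the neighborhood with probability tending to one. This is the only property of the validation sample that the proof uses.

Under $H_{1n}$, the expectation $E[K_2^2(1+\|W\|)^{2p}]$ is bounded, by (e) and the Cauchy–Schwarz inequality. Therefore $\alpha_2\hat q_2^2\le n^{-1}\sum\|\hat\psi_i\|^2=O_p(1)$.

For a smooth Hilbert-valued function $f$ on a cube containing $\Theta$, integration in one coordinate at a time gives
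$$\sup_b\|f(b)\|\le C\sum_{\gamma\in\{0,1\}^p}\int\|\partial^\gamma f(b)\|\,db.$$
Apply this to the sampling errors of $u_{D^k}$ and $v_{D^k}$, at each argument occurring in (2.3), and take expectations. These errors are $O_p(n^{-1/2})$ in $L^2(\omega)$, uniformly in $b$. The moments are linear in $B$ and are $O_p(1)$ in supremum norm. Hence $\|\hat M(\kappa)-M_{C_n}(\kappa)\|=O_p(n^{-1/2})$ uniformly on bounded sets, and $T_2\to_p\infty$. ∎

**Step 5.2.** *As $(c,\kappa)\to(0,\kappa_0)$,*
$$M_c(\kappa)=M_0(\kappa)+c\{\dot M_G+o(1)\}.\tag{5.4}$$
*Here $\dot M_G$ is linear in $G$. Its first coordinate is $E[GQ_0]$, and its second is*
$$\Delta_\beta(t)\prod_{j=1}^d\phi_\varepsilon(s_j)^2\ \det\Big[\Gamma_G(s_j,t),\ F(s_j)\mathcal F[V_1](s_j,t),\ \dots,\ F(s_j)\mathcal F[V_{d-1}](s_j,t)\Big]_{j=1}^d,\tag{5.5}$$
*where $\Gamma_G(s,t)=F(s)\mathcal F[GQ_0](s,t)-\mathcal F[Q_0](s,t)\mathcal F[GQ_0](s,0)$.*

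*Proof.* The $c$-derivatives of $u_B$ and $v_B$ are continuous in $(c,b)$ and locally bounded by $C(1+|s|)$. By dominated convergence, $\partial_cM_c(\kappa)$ exists and is continuous in $\mathbb H$. This gives (5.4), with $\dot M_G=\partial_cM_c(\kappa_0)|_{c=0}$.

To compute it, use Proposition 2.1 at $\kappa_0$. As $c\to0$,
$$u_I^\circ/c\to\mathcal F[GQ_0],\qquad v_I^\circ\to\mathcal F[Q_0],\qquad u^\circ_{D^k}\to\mathcal F[V_k].$$
Hence $\Psi_I^\circ/c\to\Gamma_G$, and $\Psi^\circ_{D^k}\to F\,\mathcal F[V_k]$ for $k\ge1$. ∎

The derivative of $M_0$ at $\kappa_0$ may be singular, so linearizing in $\kappa$ is not enough. The next step replaces a rank condition. Define the linear spaces
$$\mathcal L=\{\ell\in\mathbb H:\ \langle\ell,M_0(\kappa)\rangle=o(\|M_0(\kappa)\|)\text{ as }\kappa\to\kappa_0\},\qquad\mathcal S=\mathcal L^\perp.$$

**Step 5.3.** *The space $\mathcal S$ is finite-dimensional. If $\dot M_G\notin\mathcal S$, then $G$ is detected at the rate $n^{-1/2}$.*

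*Proof.* By (e), the moments $u_B$ and $v_B$ extend to entire functions of $b$ that are locally bounded, uniformly in $(s,t)$. Thus $f_\ell(\kappa)=\langle\ell,M_0(\kappa)\rangle$ is real analytic for each $\ell\in\mathbb H$.

The ring of convergent real power series in finitely many variables is Noetherian (see Ruiz 1993). So the ideal generated by the germs of all the $f_\ell$ at $\kappa_0$ is generated by finitely many of them, say $f_{\ell_1},\dots,f_{\ell_r}$. Given $\ell$, write $f_\ell=\sum_jh_jf_{\ell_j}$ near $\kappa_0$, with $h_j$ analytic. Put $\ell'=\ell-\sum_jh_j(\kappa_0)\ell_j$. Then
$$f_{\ell'}(\kappa)=\sum_j\{h_j(\kappa)-h_j(\kappa_0)\}f_{\ell_j}(\kappa)=o(\|M_0(\kappa)\|).$$
Hence $\mathbb H=\mathcal L+\mathrm{span}(\ell_1,\dots,\ell_r)$, and $\dim\mathcal S\le r$.

Now let $\dot M_G\notin\mathcal S$, and choose $\ell\in\mathcal L$ with $\langle\ell,\dot M_G\rangle\ne0$. Suppose that $M_c(\kappa)=o(c)$ along some sequence $(c,\kappa)\to(0,\kappa_0)$ with $c\neq0$. By (5.4), $M_0(\kappa)/c\to-\dot M_G$. The definition of $\mathcal L$ then gives $\langle\ell,\dot M_G\rangle=0$, a contradiction. So $\|M_c(\kappa)\|\ge\epsilon|c|$ near $(0,\kappa_0)$ for some $\epsilon>0$, and Step 5.1 applies. ∎

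**Step 5.4.** *The space $\{E[G|Z]:\dot M_G=0\}$ is finite-dimensional.*

*Proof.* (a) We first show that $V_1(Z),\dots,V_{d-1}(Z)$ are linearly independent. A nonzero exponential polynomial has finitely many real zeros, and $Z$ has no atoms. In particular $Q_0(Z)\neq0$ a.s.

A nontrivial linear relation may be taken real. It would give a real $B\in\mathcal A$, not a multiple of $I$, with $Q_1\,BQ_0\equiv Q_0\,BQ_1$. The eigenvalues of $B$ are real. Let $\tau$ be one of them, and put $\tilde Q_j=(B-\tau I)Q_j$. Then $\tilde Q_0g=\tilde Q_1$. Also $\tilde Q_0\not\equiv0$, since otherwise $B-\tau I$ would annihilate $Q_0$ and $Q_1$, and hence $\mathcal E$. The new pair generates $(B-\tau I)\mathcal E$, whose dimension is less than $d$. This contradicts minimality.

(b) For real $s$ and complex $\zeta$, put
$$\Lambda[h](s,\zeta)=E\big[h(Z)e^{\mathrm isg(Z)+\zeta Z}\big].$$
For square integrable $h$, this is entire in $\zeta$ and continuously differentiable in $s$, by (e). Fourier uniqueness gives two facts about any $h$ that is not a.s. zero:

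- $\Lambda[h](s,\cdot)\not\equiv0$ for each $s$;
- $\Lambda[h](\cdot,\zeta)\not\equiv0$ for each $\zeta$, because $g$ is one-to-one on the support of $Z$.

Let $\dot M_G=0$ and $\bar G=E[G|Z]$. The function (5.5) is continuous, so it vanishes everywhere. We have $\Delta_\beta(t)\ne0$ near $t=0$, and $\phi_\varepsilon\ne0$ on a dense set. Hence the determinant in (5.5) vanishes for all $s_1,\dots,s_d$ and all small $t$.

Take $\mathrm it=\zeta\beta$ with $\zeta$ small and imaginary. Then $\mathcal F$ becomes $\Lambda$, and $G$ may be replaced by $\bar G$. By analytic continuation the determinant vanishes for every complex $\zeta$.

For each $\zeta$, the functions $F\Lambda[V_k](\cdot,\zeta)$ are linearly independent, by (a), (F) and the second fact. Choose $s_2,\dots,s_d$ at which their minor is nonzero, and expand the determinant along its first row. The first column is then a unique linear combination of the others. Its coefficients $\gamma_k(\zeta)$ are entire, by Cramer's rule applied locally in $\zeta$. Wherever $F(s)\ne0$, division by $F(s)$ gives
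$$\Lambda[\bar GQ_0](s,\zeta)=a(s)\Lambda[Q_0](s,\zeta)+\sum_{k=1}^{d-1}\gamma_k(\zeta)\Lambda[V_k](s,\zeta),\qquad a(s)=\frac{\Lambda[\bar GQ_0](s,0)}{F(s)}.\tag{5.6}$$
For any $s_0$ there is a $\zeta$ with $\Lambda[Q_0](s_0,\zeta)\ne0$. Solving (5.6) for $a$ near $s_0$ shows that $a$ extends from the dense set $\{F\ne0\}$ to a $C^1$ function on $\mathbb R$. The first identity in (5.6) then holds everywhere.

(c) We now eliminate $\bar G$. For $Q\in\mathcal E$, define $Q(\partial)$ linearly by letting $z^je^{\nu z}$ act on entire functions as $f(\zeta)\mapsto f^{(j)}(\zeta+\nu)$. Then $Q(\partial)e^{\zeta z}=Q(z)e^{\zeta z}$. By (2.2), the operator
$$\mathcal D=-\mathrm i\,\partial_sQ_0(\partial)-Q_1(\partial)$$
annihilates every $\Lambda[h]$. Consequently $\mathcal D\{a\Lambda[Q_0]\}=-\mathrm ia'\Lambda[Q_0^2]$.

By Leibniz's rule,
$$Q(\partial)\{\gamma_k(\zeta)e^{\zeta z}\}=(B_{k,\zeta}Q)(z)e^{\zeta z},$$
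where $B_{k,\zeta}$ equals $\sum_l\gamma_k^{(l)}(\zeta+\nu)(D-\nu)^l/l!$ on the generalized $\nu$-eigenspace of $D$. Spectral projections are polynomials in $D$, so $B_{k,\zeta}\in\mathcal A$. It follows that
$$\mathcal D\{\gamma_k\Lambda[V_k]\}=\Lambda\big[V_k\,(gB_{k,\zeta}Q_0-B_{k,\zeta}Q_1)\big],$$
and the factor in parentheses is a linear combination of $V_1,\dots,V_{d-1}$. Applying $\mathcal D$ to (5.6) therefore gives
$$\mathrm i\,a'(s)\,\Lambda[Q_0^2](s,\zeta)=\Lambda[R_\zeta](s,\zeta),\qquad R_\zeta\in\mathrm{span}_{\mathbb C}\{V_kV_l:1\le k,l<d\}.\tag{5.7}$$

(d) By the first fact in (b), we can fix $\zeta_0$, not depending on $G$, such that $\Lambda[Q_0^2](s,\zeta_0)\ne0$ for all rational $s$. By the second fact, (5.7) determines $R_{\zeta_0}$ from $\bar G$. The map $\bar G\mapsto R_{\zeta_0}$ is linear, with values in a finite-dimensional space.

If $R_{\zeta_0}=0$, then $a'\equiv0$. So $a$ is a constant and $\Lambda[(\bar G-a)Q_0](\cdot,0)\equiv0$, which means that $\bar G=a$ a.s. The kernel of the map thus has dimension at most one. ∎

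To finish, let
$$\mathcal B=\{E[G|Z]:\ EG^4(X)<\infty,\ \dot M_G\in\mathcal S\}.$$
The subspace $\{G:\dot M_G=0\}$ has codimension at most $\dim\mathcal S$ in $\{G:\dot M_G\in\mathcal S\}$. By Steps 5.3 and 5.4, $\mathcal B$ is finite-dimensional. If $E[G|Z]\notin\mathcal B$, then $\dot M_G\notin\mathcal S$, and Step 5.3 gives the theorem. ∎

### 5.4 Proof of Theorem 3.4

We show that the space just constructed is contained in the stated one.

(i) Here $\mathcal A_1=\{I\}$, $V_1=-1$ and $\Delta_b=\phi_U^2$. Proposition 2.1 gives the exact formula
$$M_0(\beta+\delta,I)=-\dot M_{\delta^\top x}.\tag{5.8}$$
Hence $\mathcal S\subset\{\dot M_{\delta^\top x}:\delta\in\mathbb R^p\}$.

Suppose $\dot M_G=0$. In (5.7), $R_{\zeta_0}$ is a constant, so $a'$ is constant. Also $a(0)=EG=0$. Therefore $E[\bar Ge^{\mathrm isZ}]=\mathrm ic_0s\,Ee^{\mathrm isZ}$, with $c_0=E[\bar GZ]$. If $c_0=0$, then $\bar G=0$. Otherwise the distributional derivative of the law $P_Z$ is the finite measure $-c_0^{-1}\bar G\,dP_Z$. So $P_Z$ has a density $f_Z$, which is then absolutely continuous, and $\bar G=-c_0f_Z'/f_Z$. This proves (i).

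(ii) Here $d=2$, $\mathcal A_1=\{I+\tau D:\tau\in\mathbb R\}$, $Q_0>0$, $g'>0$ and $V_1=-Q_0g'$.

We first show that $\dot M_G=0$ implies $\bar G=0$. Equation (5.7) reads
$$\mathrm ia'(s)\Lambda[Q_0^2](s,\zeta)=c(\zeta)\Lambda[V_1^2](s,\zeta)$$
for some function $c$. Take $\zeta$ real, so that both transforms are positive at $s=0$. If $a'(0)=0$, then $c(\zeta)=0$ for all real $\zeta$, and $a'\equiv0$.

If $a'(0)\ne0$, then
$$\{a'(s)/a'(0)\}\,\chi_{1,\zeta}(s)=\chi_{2,\zeta}(s).$$
Here $\chi_{1,\zeta}$ and $\chi_{2,\zeta}$ are the characteristic functions of $g(Z)$ under the probability measures proportional to $Q_0^2e^{\zeta z}dP_Z$ and $V_1^2e^{\zeta z}dP_Z$. As $\zeta\to-\infty$, both measures concentrate at the lower end of the support of $Z$, where $g$ has a finite limit $y_*$. Both characteristic functions tend to $e^{\mathrm isy_*}$, so $a'(s)=a'(0)$ for all $s$. The two measures then coincide, which makes $g'(Z)^2$ a.s. constant. This is impossible, because $Z$ has no atoms.

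Thus $a$ is constant, and $\bar G=a$ as in Step 5.4(d). Finally, $E[GQ_0]=0$ forces $a=0$.

Next write $b=\beta+\delta$ and $AL_{0,b}=I+\tau D$, so that $(\tau,\delta)\to0$ as $\kappa\to\kappa_0$. Uniformly in $(s,t)$, and up to $O(\tau^2+\|\delta\|^2)$,
$$u_I^\circ=\mathcal F[\delta^\top X\,V_1],\qquad u^\circ_{I+\tau D}=\mathcal F[(\tau+\delta^\top X)V_1].$$
Add $\tau$ times the second column of the determinant to the first. Since $\Delta_b\to\Delta_\beta$ uniformly, comparison with (5.5) gives
$$M_0(\kappa)=-\dot M_{g'(Z)(\tau+\delta^\top X)}+o(|\tau|+\|\delta\|).\tag{5.9}$$
Suppose $1,E[X_1|Z],\dots,E[X_p|Z]$ are linearly independent. By what was just proved, the linear term in (5.9) is then injective in $(\tau,\delta)$. So the remainder is $o(\|M_0(\kappa)\|)$, and every $\ell$ orthogonal to the range of the linear term belongs to $\mathcal L$. Hence $\mathcal S$ lies in that range, which proves the claim.

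If $X$ is normal, put $v=\mathrm{Cov}(X,Z)/\mathrm{Var}(Z)$. Then $\beta^\top v=1$, and $X-vZ$ is independent of $Z$. Replace $(X,U)$ by $(vZ,\,U+X-vZ)$. This leaves $(Y,W)$, $Z$ and $\beta^\top U$ unchanged. It therefore preserves $M_0$, $\kappa_0$, and $\dot M_G$ for every function $G$ of $Z$.

The factorization in Proposition 2.1 still applies, and its error-free part now depends on $\delta$ only through $\delta^\top v$. So (5.9) holds with direction $g'(Z)(\tau+\delta^\top v\,Z)$ and remainder $o(|\tau|+|\delta^\top v|)$. The same argument gives $\mathcal B\subset\mathrm{span}\{g'(Z),Zg'(Z)\}$, which is the stated space. ∎

### 5.5 Proof of Theorem 4.1

All the assumptions of Section 3 hold. Rotate coordinates so that $\beta=\theta\mathbf e_1$ with $\theta>0$, and write $x=(x_1,x_\perp)$. For a polynomial $h$ we use the identity
$$E[h(X)e^{\mathrm it^\top X}]\big/Ee^{\mathrm it^\top X}=Eh(X+\mathrm it).$$
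The map $h\mapsto Eh(X+\cdot)$ preserves the leading homogeneous part of $h$.

*Directions that are not hidden.* By (5.5) and this identity, $\dot M_G=0$ if and only if $EG=0$ and
$$EG(X+\mathrm is\beta+\mathrm it)-EG(X+\mathrm is\beta)$$
does not depend on $s$. Differentiation in $s$ shows that this happens exactly when $G$ is hidden. Linear forms are hidden, so $M_0\equiv0$ by (5.8), and $\mathcal S=\{0\}$. Step 5.3 now gives detection at the rate $n^{-1/2}$.

For any $G$, the Kullback–Leibler divergence of $H_{1n}$ from the fixed null model is at most $nC_n^2EG^2/2$. So $H_{1n}$ is indistinguishable when $nC_n^2\to0$.

*Hidden directions: upper bound.* Now $G=\gamma x_1+\rho(x_\perp)$, where $E\rho(X_\perp)=0$ and $\rho$ has degree $k\ge2$. We claim that, for some $\epsilon>0$ and all small $c$,
$$\inf_b\|M_c(b,I)\|\ge\epsilon c^2.\tag{5.10}$$
Given this, Step 5.1 gives detection at the rate $n^{-1/4}$, and Theorem 3.2 gives the rate $m^{-1/2}$. Arguing along subsequences, the test detects $G$ at the rate $(m\vee\sqrt n)^{-1/2}\asymp r_n$.

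To prove (5.10), put $\theta_c=\theta+c\gamma$ and
$$\Phi(s,t)=Ee^{\mathrm is\mu(X)+\mathrm it^\top X},\qquad R(s,t)=\frac{E[\{\mu(X)-b^\top X\}e^{\mathrm is\mu(X)+\mathrm it^\top X}]}{\Phi(s,t)}.$$
Restrict $(s_1,s_2,t)$ to the unit ball. By Proposition 2.1, the second coordinate of $M_c$ is the product of
$$-\phi_U(t)^2\prod_{j=1}^2\phi_\varepsilon(s_j)^2\Phi(s_j,t)\Phi(s_j,0)$$
and the double difference
$$\square R=R(s_1,t)-R(s_1,0)-R(s_2,t)+R(s_2,0).$$
The first factor is bounded away from zero for small $c$.

Write $\mu(x)-b^\top x=(\theta_c-b_1)x_1+h(x_\perp)$, where $h=c\rho-b_\perp^\top x_\perp$. By independence,
$$R(s,t)=\mathrm i(\theta_c-b_1)(\theta_cs+t_1)+R_h(cs,t_\perp),\qquad R_h(\tau,t_\perp)=\frac{E[he^{\mathrm i\tau\rho+\mathrm it_\perp^\top X_\perp}]}{E[e^{\mathrm i\tau\rho+\mathrm it_\perp^\top X_\perp}]}.$$
The first term does not contribute to $\square R$. The function $h$ lies in the finite-dimensional space $\mathcal V=\mathrm{span}(\rho,x_2,\dots,x_p)$. Taylor's formula gives, uniformly on the ball,
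$$\square R=\mathrm ic(s_1-s_2)\{\Sigma_h(\mathrm it_\perp)-\Sigma_h(0)\}+O(c^2\|h\|),\tag{5.11}$$
where $\Sigma_h$ is the polynomial $y\mapsto\mathrm{Cov}\{h(X_\perp+y),\rho(X_\perp+y)\}$.

Let $\rho_k$ be the leading homogeneous part of $\rho$. The leading part of $\Sigma_\rho$ is $\|\nabla\rho_k(y)\|^2$, of degree $2k-2$. For $h=v^\top x_\perp$ we have $\Sigma_h(y)=E\,v^\top\nabla\rho(X_\perp+y)$, of degree at most $k-1<2k-2$. Hence $\Sigma_h$ is constant exactly when $h$ belongs to
$$\mathcal V_0=\{v^\top x_\perp:\ v^\top\nabla\rho\text{ is constant}\}.$$
For such $h$, Gaussian integration by parts gives $R_h=\mathrm i(\tau v^\top\nabla\rho+v^\top t_\perp)$, whose double difference is exactly zero.

We may therefore replace $h$ in (5.11) by its projection $h^*$, along $\mathcal V_0$, onto a fixed complement. The leading term is injective on that complement. So for small $c$ the $L^2$ norm of $\square R$ is at least a positive multiple of $|c|\,\|h^*\|$. The coefficient of $\rho$ in $h^*$ is $c$, so $\|h^*\|$ is at least a positive multiple of $|c|$. This proves (5.10).

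*Hidden directions: lower bound.* Let $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We need the following bound. If $\xi_0$ is a standard normal vector, and $\xi$ is centered and independent of $\xi_0$, then
$$d_H^2(\xi_0+\xi,\ \xi_0)\le C\,E\|\xi\|^4.\tag{5.12}$$
To see this, we may assume that $m_4=E\|\xi\|^4\le1$. Put $\bar\xi=\xi1\{\|\xi\|\le1\}$. Replacing $\xi$ by $\bar\xi$ changes the law by at most $2m_4$ in $d_H^2$, and $\|E\bar\xi\|\le m_4$. Let $\bar\xi'$ be an independent copy of $\bar\xi$. The chi-square divergence of $\xi_0+\bar\xi$ from $\xi_0$, which dominates $d_H^2$, is
$$Ee^{\bar\xi^\top\bar\xi'}-1\le\|E\bar\xi\|^2+E(\bar\xi^\top\bar\xi')^2\le2m_4.$$
This proves (5.12).

The map $\tilde\rho\mapsto E[\tilde\rho(U_\perp)|W_\perp=\cdot\,]$ multiplies the leading part of a polynomial by a nonzero constant, so it is a bijection of the polynomials. Choose $\tilde\rho$ with
$$E[\tilde\rho(U_\perp)|W_\perp]=E[\rho(X_\perp)|W_\perp].$$
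Then $E\tilde\rho(U_\perp)=0$. With $c=C_n$, consider the null model with parameter $\theta_c\mathbf e_1$ and
$$X^c=X+(c/\theta_c)\rho(X_\perp)\mathbf e_1,\qquad U^c=U-(c/\theta_c)\tilde\rho(U_\perp)\mathbf e_1.$$
All moments are bounded and the envelopes grow polynomially, so this is a regular null sequence.

The vector $W_\perp$ is the same in both models. Put $\xi_0=(\theta_cX_1+\varepsilon,\ X_1+U_1)$. It is normal, independent of $(X_\perp,U_\perp)$, and has covariance bounded below. The pair $(Y,W_1)$ equals
$$\xi_0+c(\rho,0)\ \text{ under }H_{1n},\qquad\xi_0+c\big(\rho,(\rho-\tilde\rho)/\theta_c\big)\ \text{ under the null model}.$$
The two shifts have the same conditional mean given $W_\perp$. Standardize $\xi_0$, and apply (5.12) conditionally on $W_\perp$ to each centered shift. This gives $d_H^2=O(c^4)$ for one primary observation.

For one validation observation, the two laws differ by a normal shift given $(X_\perp,U_\perp)$, so $d_H^2=O(c^2)$. Since $d_H^2$ is subadditive over products, the whole data set has
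$$d_H^2=O(nC_n^4+NC_n^2).$$
Thus $H_{1n}$ is indistinguishable if $(N+\sqrt n)C_n^2\to0$. Use this null model for those $n$ with $N+\sqrt n<n$, and the fixed null model for the others. The lower bound follows. ∎

### 5.6 Proof of Theorem 4.2

Let $p_0$ be the null density of $(Y,W)$. We claim that the functions $E[a(X)|Y,W]$, with $a$ bounded and centered, are dense among the centered elements of $L^2(p_0)$.

Let a centered $\psi$ be orthogonal to all of them, so that $E[\psi(Y,W)|X]=0$. Let $\varphi$ be the density of $(\varepsilon,U)$. As a location mixture of $\varphi$, the density $p_0$ satisfies $p_0(v)\ge C^{-1}\varphi(v)e^{-C\|v\|}$. By the Cauchy–Schwarz inequality, $\int|\psi(v)|\varphi(v)e^{c\|v\|}dv<\infty$ for every $c$. Hence
$$h(y,x)=E\psi(y+\varepsilon,\,x+U)$$
is real analytic on $\mathbb R^{1+p}$, and $h\equiv0$ only if $\psi=0$. By continuity, $h$ vanishes on the graph $y=g(\beta^\top x)$.

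Suppose $h\not\equiv0$. Then there is a smallest $k\ge1$ such that $\partial_y^kh$ is nonzero at some point of the graph. The analytic implicit function theorem, applied to $\partial_y^{k-1}h$ at that point, shows that $g$ is analytic on an interval. This contradiction proves the claim.

We use the following result of Le Cam and Yang (1988). If a path of laws is differentiable in quadratic mean, then so is its image under a measurable map, and the new score is the conditional expectation of the old one. It shows that the path $\mu=g+cG$ has score $\ell=E[G(X)\varepsilon|Y,W]$ for the primary data. The null path that multiplies the density of $X$ by $1+ca$ has score $E[a(X)|Y,W]$.

For each integer $k\ge1$, choose a bounded centered $a_k$ with
$$\|\ell-E[a_k(X)|Y,W]\|_{L^2(p_0)}\le k^{-2}.$$
At $c=k/\sqrt n$, the squared Hellinger distance between the laws of all the data under the two paths is at most
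$$k^2\{k^{-4}/4+o(1)\}+k^2(N/n)\,Ea_k^2(X)=k^{-2}/4+o(1).$$
Let $k=k_n\to\infty$ so slowly that this distance and $k_n(1+\|a_{k_n}\|_\infty)/\sqrt n$ both tend to zero. The resulting null sequence is regular, and $C_n=k_n/\sqrt n$ has the required properties. ∎
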